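# When Domain-Randomized Reinforcement Learning Intrinsically Stabilizes Every Plant

Claude

*Autonomous unpublished manuscript*

**Keywords:** Closed-Loop Stability, Domain Randomization, Dual Control, Adaptive Control, Reinforcement Learning.

## Summary

Deep reinforcement learning (RL) controllers are commonly trained by domain randomization. A plant is drawn at random, and a policy with memory maximizes the discounted return averaged over the draw. The optimizer is Feldbaum's dual controller. Its objective ignores any set of plants of probability zero, yet it is deployed on one particular plant.

This paper gives conditions under which the unmodified objective stabilizes every plant in the randomization set. The plants are globally Lipschitz, affine in an unknown parameter, and driven by Gaussian noise of known variance. The cost is quadratic, the discount factor is close enough to one, and the randomization law is a finite mixture of densities bounded above and below on compact convex sets. Some adaptive controller must have a quadratic cost bound. For linear plants, this holds whenever each plant is stabilizable on its own.

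## Contribution(s)

1. Under these conditions, we prove a high-probability transient bound that is uniform over the plants, and an almost sure bound on the average cost of every plant. Both extend to policies that are nearly optimal after each history.
   **Context:** Existing stability theorems for discounted optimal control concern a known or nearly known plant (Postoyan et al., 2017; de Priester & Sanfelice, 2026; Moldenhauer et al., 2025; 2026). We know of no earlier one for the Bayes-optimal dual controller of a general family of unstable linear plants.
2. For linear plants, the cost bound tends to the optimal cost of the hardest plant as the discount factor tends to one.
   **Context:** Worst-case guarantees are usually obtained from a minimax objective (Rantzer, 2021).
3. We give a nonlinear example, with an irregular randomization law, in which the optimal policy lets a plant in the support diverge.
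   **Context:** The example is in the spirit of the Bayesian inconsistency results of Diaconis & Freedman (1986).

## Abstract

We study policies that minimize a discounted quadratic cost averaged over a random plant. The plants are globally Lipschitz, affine in a parameter, and driven by Gaussian noise of known variance. The prior is a finite mixture of densities bounded above and below on compact convex sets. Suppose that some adaptive controller has a quadratic cost bound on the whole family and that the discount factor exceeds the threshold set by this bound. We prove that the optimal policy then stabilizes every plant almost surely, with no exceptional set. Its average cost on each plant obeys that controller's worst-case bound, up to a factor that tends to one with the discount factor. For linear families, such a controller exists as soon as each plant is stabilizable. An example shows that the condition on the prior cannot be dropped.

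## 1 Introduction

De Priester & Sanfelice (2026) argue that stability is intrinsic to RL. For a known deterministic plant, they show that maximizing the discounted return, averaged over initial states, gives practical stability from every initial state. To pass from the average to each state, they assume that one feedback law is optimal at all states simultaneously.

Prominent successes of deep RL also average over the dynamics, using recurrent policies that adapt during an episode (Peng et al., 2018; Andrychowicz et al., 2020). Simultaneous optimality is then generally impossible, because the policy does not know which plant it controls. The optimizer may accept a large cost on rare plants in return for a small gain on common ones. We ask whether it can abandon some plants altogether.

This is the stability question for dual control (Feldbaum, 1960). Dynamic programming for such problems is developed by Easley & Kiefer (1988) and, with quadratic costs, by Wang et al. (2026). Guarantees for individual environments are known for bounded rewards (Hutter, 2002; Chen et al., 2022), which excludes the cost of a diverging state. Recent work on domain-randomized linear control optimizes over static or finite-impulse-response controllers (Pasdar & Adib Yaghmaie, 2026; Fujinami et al., 2026).

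The gap between almost every plant and every plant is familiar in adaptive control. Kumar (1990) analyzed least-squares controllers outside a null set of parameters. Guo & Chen (1991) treated the self-tuning regulator without that exception, and Nassiri-Toussi & Ren (1994) showed that least-squares estimates can diverge at exceptional parameters. Those arguments use an explicit control law, which the dual controller lacks.

Our proof uses only optimality. When the plausible plants predict nearly the same motion, any input sequence that the policy might produce could instead be replayed open loop. Hence no likely trajectory is much cheaper than the optimal value. Since that value is also the mean cost, expensive trajectories must be very rare. We then show that, on the true plant, the predictions disagree too seldom to sustain growth.

Section 2 collects preliminaries. Section 3 formulates the problem and states the replay lemma. Section 4 contains the main theorem, and Section 5 concludes. All proofs are in Appendix A.

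## 2 Preliminaries and Notation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $s_+:=\max\{s,0\}$, and $\#I$ for the cardinality of $I$. The target set $\mathcal A\subset\mathbb R^n$ is nonempty and compact, and $\omega(x)$ is the distance from $x$ to $\mathcal A$. The stage cost, or negated reward, is
$$\ell(x,u):=\omega(x)^2+|u|^2.$$
Along a trajectory, $\omega_k:=\omega(x_k)$, $r_k:=1+\omega_k$, and $\ell_k:=\ell(x_k,u_k)$.

### 2.2 Preliminaries

We use three standard facts.

**Ville's inequality.** A nonnegative supermartingale that starts at one ever exceeds $e^t$ with probability at most $e^{-t}$.

**Martingale strong law** (Hall & Heyde, 1980, Theorem 2.18). If martingale differences $Y_k$ satisfy $\sum_k k^{-2}\mathbb E[Y_k^2\mid\mathcal F_{k-1}]<\infty$ almost surely, then $T^{-1}\sum_{k\le T}Y_k\to0$ almost surely.

**Brascamp–Lieb inequality** (Brascamp & Lieb, 1976). Let $S$ be positive definite. A probability measure with density proportional to $\exp(v^\top y-\frac12y^\top Sy)$ on a convex set, with respect to Lebesgue measure on its affine hull, has covariance at most $S^{-1}$.

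## 3 Domain-Randomized Reinforcement Learning

### 3.1 System Definition

For $\theta\in\Theta\subset\mathbb R^d$, consider the plant
$$x_{k+1}=g_\theta(x_k,u_k)+\sigma w_k,\qquad g_\theta(x,u):=f(x,u)+\Phi(x,u)\theta,\tag{1}$$
with state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^m$. Put $\Phi_k:=\Phi(x_k,u_k)/\sigma$.

**Assumption 3.1.** *The maps $f$ and $\Phi$ are globally Lipschitz, $\Theta$ is compact, $\sigma>0$, and the $w_k$ are independent standard Gaussian vectors.*

**Definition 3.1 (Policy).** *A policy $\kappa$ is a sequence of Borel maps $u_k=\kappa_k(x_0,\dots,x_k)$.*

Given $x_0$ and $\kappa$, let $\mathbb P_\theta$ be the law of (1), and let $\mathcal F_k$ be generated by $x_0,\dots,x_k$.

### 3.2 Reinforcement Learning Formulation

Let $\pi$ be a probability measure on $\Theta$, called the prior. Under $\mathbb P$, a parameter $\vartheta\sim\pi$ is drawn independently of the noise, and (1) is run with that parameter. The posterior of $\vartheta$ given $\mathcal F_k$ is $\pi_k$.

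Conditional quantities under $\mathbb P$ are defined for every history by Bayes' rule. Because the noise is Gaussian, $\mathbb P$ and all the $\mathbb P_\theta$ have the same null sets in each $\mathcal F_k$.

**Problem 1 (Domain-Randomized RL).** *Given $x_0$ and $\gamma\in(0,1)$, minimize $\mathbb E\sum_{k\ge0}\gamma^k\ell_k$ over all policies.*

**Remark.** A minimizer exists. The state $(x_k,\pi_k)$ has weakly continuous transitions, and $\ell$ is continuous, nonnegative, and coercive in $u$. These conditions guarantee an optimal policy (Feinberg et al., 2012).

**Definition 3.2 (Near-Optimality).** *Let $U_k^\kappa:=\mathbb E[\sum_{j\ge0}\gamma^j\ell_{k+j}\mid\mathcal F_k]$. A policy $\kappa$ is $\delta$-optimal if $U_k^\kappa\le(1+\delta)U_k^{\kappa'}$ almost surely, for every $k$ and every policy $\kappa'$ that agrees with $\kappa$ before time $k$.*

We write $U_k$ when the policy is clear.

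**Definition 3.3 (Admissible Prior).** *A prior is admissible if $\pi=\sum_{i=1}^Na_i\pi^i$ with all $a_i>0$, and $\Theta=\bigcup_i\Theta_i$, where each $\Theta_i$ is compact and convex and $\pi^i$ is a probability measure on $\Theta_i$. Each $\pi^i$ must have a density bounded above and away from zero on $\Theta_i$, with respect to Lebesgue measure on the affine hull.*

This includes uniform laws on finite unions of boxes, finite model sets, and input gains of unknown sign.

**Assumption 3.2 (Adaptive Baseline).** *There are $C>1$ and $b\ge0$ with $C(1-\gamma)<1$, and a policy under which*
$$\mathbb E_\theta\sum_{k\ge0}\gamma^k\ell_k\le C\omega(x_0)^2+\frac b{1-\gamma}\qquad\forall(\theta,x_0)\in\Theta\times\mathbb R^n.\tag{2}$$

The baseline is used only in the analysis. It exists even when the plants share no stabilizing feedback law, by a switching construction in the tradition of Fu & Barmish (1986).

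**Lemma 3.3 (Existence of a Baseline).** *Suppose Assumption 3.1 holds and $\Phi(x,0)=0$ on $\mathcal A$. Suppose that for each $\theta\in\Theta$ there is $C_\theta$ such that, from every $x_0$, some input sequence gives the noise-free plant total undiscounted cost at most $C_\theta\omega(x_0)^2$. Then (2) holds with $b=b_0\sigma^2$, where $C$ and $b_0$ do not depend on $\gamma$ or $\sigma$.*

### 3.3 Properties of the Optimal Policy

Assumptions 3.1 and 3.2 are in force from here through Theorem 4.3. Fix $\delta_1>0$ and $C_2$ such that
$$C_1:=(1+\delta_1)C<C_2<1/(1-\gamma).$$
The letter $c$ denotes constants that may change from line to line. They never depend on $\theta$, $x_0$, the time, or the policy. In this subsection the prior is arbitrary, and no constant depends on it.

The first lemma applies the usual drift argument (Postoyan et al., 2017) under $\mathbb P$.

**Lemma 3.4 (Stability on Average).** *Every solution of Problem 1 is $0$-optimal. For a $\delta$-optimal policy with $\delta\le\delta_1$, almost surely,*
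$$U_k\le(1+\delta)\Big(C\omega_k^2+\frac b{1-\gamma}\Big),\qquad |u_k|+|\Phi_k|\le cr_k,\qquad r_{k+1}\le c(r_k+|w_k|),\tag{3}$$
*and, with $\mu:=(1-1/C_1)/\gamma<1$,*
$$\mathbb E[\omega_{k+j}^2\mid\mathcal F_k]\le C_1\mu^j\omega_k^2+c.\tag{4}$$

The bound (4) does not settle the behavior of an individual plant. Along a diverging trajectory, the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P$ can grow faster than $\mu^j$ decays. We need contraction within a *fixed* number of steps, with an *arbitrarily small* probability of failure.

Given $\mathcal F_k$, draw a second parameter $\vartheta'\sim\pi_k$, independently of $\vartheta$ and of the future noise. Along the trajectory generated by $\vartheta$, define the disagreement
$$X_k^H:=\max_{0\le j<H}|\Phi_{k+j}(\vartheta-\vartheta')|.$$

**Lemma 3.5 (Replay).** *There are an integer $h\ge1$ and $q\in(0,1)$ with the following property. For each $\eta>0$ there are $H\ge h$, $\eta'>0$, and $\delta_0\in(0,\delta_1]$, and then for each $K\ge0$ there is $M$, such that every $\delta_0$-optimal policy satisfies*
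$$\mathbb P\Big(\min_{1\le j\le h}r_{k+j}>qr_k\ \Big|\ \mathcal F_k\Big)\le\eta$$
*almost surely on the event that $r_k\ge M$ and $\mathbb P(X_k^H>K\mid\mathcal F_k)\le\eta'$.*

## 4 Stability on Every Plant

### 4.1 The Posterior Along the True Trajectory

Now let $\pi$ be admissible, and allow constants to depend on it. Fix a true parameter $\theta\in\Theta$ and a $\delta_1$-optimal policy. Put
$$w_k:=\frac{x_{k+1}-g_\theta(x_k,u_k)}\sigma,\qquad \mathcal E_T:=2+\sum_{k<T}(r_k^2+|w_k|^2).$$
Note that $\mathcal E_T\ge T+2$.

The symbol $\xi$ denotes a nonnegative random variable that does not depend on time and may change from line to line. It always satisfies $\mathbb P_\theta(\xi>t)\to0$ as $t\to\infty$, uniformly in $\theta$, $x_0$, and the policy.

The density of $\mathbb P$ with respect to $\mathbb P_\theta$ on $\mathcal F_T$ is $\Lambda_T:=\int L_T\,d\pi$, where
$$L_T(\vartheta):=\exp\sum_{k<T}\Big(w_k^\top\Phi_k(\vartheta-\theta)-\tfrac12|\Phi_k(\vartheta-\theta)|^2\Big).$$
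Define $\psi_k\ge0$ by $e^{-\psi_k}:=\mathbb E_\theta[(\Lambda_{k+1}/\Lambda_k)^{1/2}\mid\mathcal F_k]$. This is the Hellinger affinity between the true and predicted laws of $x_{k+1}$. The next lemma uses the square-root martingale from Bayesian consistency theory (Walker, 2004).

**Lemma 4.1 (Total Prediction Error).** *For all $T$, we have $\Lambda_T\ge c^{-1}\mathcal E_T^{-d}$ and $\sum_{k<T}\psi_k\le\frac d2\log\mathcal E_T+\xi$.*

**Definition 4.1 (Sparse and Tame).** *A random set of times $I$ is $\alpha$-sparse if, $\mathbb P_\theta$-almost surely,*
$$\#(I\cap[0,T))\le\alpha\log\mathcal E_T+\xi\qquad\forall T.$$
*A sequence of nonnegative random variables $(X_k)$ is tame if, for all $\alpha,\eta>0$, there is $K$ such that $\{k:\mathbb P(X_k>K\mid\mathcal F_k)>\eta\}$ is $\alpha$-sparse. Here $K$ must not depend on $\theta$, $x_0$, or the policy.*

Tameness thus concerns the policy's beliefs, evaluated along the true trajectory. Finite sums and maxima of tame sequences are tame.

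**Lemma 4.2 (Disagreement Is Rare).** *For every $H$, the sequence $(X_k^H)$ is tame.*

### 4.2 Main Result

**Theorem 4.3 (Stability of Every Plant).** *Suppose Assumptions 3.1 and 3.2 hold and $\pi$ is admissible. There is $\lambda\in(0,1)$, and for each $\varepsilon\in(0,1/5]$ there is $\delta_0\in(0,\delta_1]$, such that the following hold for every $\theta\in\Theta$, every $x_0$, and every $\delta$-optimal policy with $\delta\le\delta_0$.*

*(i) For each $\rho>0$ there is $M_\rho$, independent of $\theta$, $x_0$, and the policy, such that with $\mathbb P_\theta$-probability at least $1-\rho$,*
$$\omega_k\le M_\rho\,[(k+1)(1+\omega_0)]^{\varepsilon}\,(\lambda^k\omega_0+1)\qquad\forall k\ge0.\tag{5}$$

*(ii) $\mathbb P_\theta$-almost surely,*
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\big(\omega_k^2+|u_k|^2\big)\le\frac{(1+\delta)\,b}{1-(1+\delta)C(1-\gamma)}.\tag{6}$$

For a solution of Problem 1, (5) holds for every $\varepsilon$. Some growth in $k$ is unavoidable under Gaussian noise. Under the hypotheses of Lemma 3.3, the right side of (6) is proportional to $\sigma^2$, so the long-run mean-square distance to $\mathcal A$ vanishes with the noise.

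The bound (6) holds for every baseline. Choosing a good one gives a sharp limit for linear plants.

**Corollary 4.3.1 (Linear Plants).** *Let $g_\theta(x,u)=A_\theta x+B_\theta u$ with $(A_\theta,B_\theta)$ affine in $\theta$, let $\mathcal A=\{0\}$, and suppose Assumption 3.1 holds. Suppose each pair with $\theta\in\Theta$ is stabilizable. Let $b^*$ be the supremum over $\Theta$ of the optimal average cost when the plant is known. There are $\gamma_0<1$ and a function $\nu$, with $\nu(\gamma)\to0$ as $\gamma\to1$, such that for $\gamma>\gamma_0$, every admissible prior, and every $x_0$, each solution of Problem 1 satisfies (5) and*
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\ell_k\le b^*+\nu(\gamma)\qquad\mathbb P_\theta\text{-almost surely, for every }\theta\in\Theta.$$

Even a controller that is told the plant cannot improve on $b^*$ in the worst case. The averaged objective is therefore asymptotically minimax for the long-run cost.

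The next example shows that the conclusion can fail for a plant that merely lies in the support of the prior.

**Example 1.** Let $n=m=1$, $\sigma=1$, $\mathcal A=\{0\}$, and $\theta=(a,z)\in[2,3]\times\{0,1\}$. With $\varphi(x,u):=\min\{(|u|-|x|)_+,\,3x_+\}$, put
$$g_\theta(x,u)=-ax+z\varphi(x,u)-(1-z)\varphi(-x,u).$$
The input acts only for one sign of $x$, selected by $z$. Without noise, each plant can reach zero within two steps with inputs proportional to $|x_0|$. So Lemma 3.3 applies, and we fix $\gamma$ with $C(1-\gamma)<1$.

For large $x_0>0$, let the prior give mass proportional to $\exp(-3^jx_0^2/24)$ to
$$\theta_j:=\big(2+(3/4)^{j/2},\ j\bmod2\big),\qquad j\ge0.$$
The plant $(2,0)$ lies in the support. On this plant, every solution of Problem 1 yields $|x_k|\ge2^{k-1}x_0$ for all $k$, with probability tending to one as $x_0\to\infty$. At each step the policy is nearly certain that the input will work only at the next step, so it waits forever.

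## 5 Conclusion

For Lipschitz, affinely parameterized plants with Gaussian noise, an admissible prior, and an adaptive baseline, optimizing the average return with a large enough discount factor stabilizes every plant. No minimax objective, forced exploration, or Lyapunov constraint is needed.

The theorem has limits. The true plant must belong to the family, and the noise law must be correct. Near-optimality is required after each history, and the tolerance $\delta_0$ is not explicit. The bounds for an individual plant hold in probability or almost surely. Whether a uniform mean-square bound holds remains open.

## A Proofs

### A.1 Proof of Lemma 3.3

Fix $\theta$ and an integer $h_\theta>64C_\theta$. From each $x\notin\mathcal A$, some input block of length between $1$ and $h_\theta$ has noise-free cost below $(C_\theta+1)\omega(x)^2$ and ends at distance below $\omega(x)/8$ from $\mathcal A$. Choosing the first such rational block in an enumeration gives a Borel rule. For $x\in\mathcal A$, use one zero input. The hypothesis implies that this keeps the noise-free state in $\mathcal A$.

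Apply this block to a noisy plant $\theta'\in\Theta$. Since $|\Phi|\le c\sqrt\ell$ and the dynamics are Lipschitz, the state differs from the nominal one by at most $c(|\theta'-\theta|\,\omega(x)+\sigma W)$. Here $W$ is the sum of the $|w_j|$ so far in the block.

By compactness, there are finitely many rules and a constant $D\ge1$ with two properties. Every rule keeps distances and inputs below $D\omega(x)+c\sigma W$ on every plant. Every plant has a *matching* rule whose block ends at distance at most $\omega(x)/4+c\sigma W$.

The baseline keeps its current rule if the block at least halves the distance. Otherwise it moves cyclically to the next rule. At the start of a block, let $j$ be the number of switches needed to reach a fixed matching rule, and put $y:=(2D)^j\omega(x)$. Then
$$y^+\le y/2+c\sigma W.$$
This is immediate if the rule is kept, or if it is switched with $j\ge1$. If it is switched with $j=0$, then $\omega(x)/4<c\sigma W$. The final distance is then at most $2c\sigma W$, and the inequality again holds.

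Block lengths are bounded, so for some $\mu_0<1$,
$$\sqrt{\ell_k}\le c\Big(\mu_0^k\omega_0+\sigma\sum_{j<k}\mu_0^{k-j}|w_j|\Big).$$
Hence $\mathbb E_\theta\ell_k\le c(\mu_0^{2k}\omega_0^2+\sigma^2)$, with $c$ independent of $\sigma$ and $\gamma$. Summing gives (2). ∎

### A.2 Proof of Lemma 3.4

A solution $\kappa$ of Problem 1 has finite cost by (2). If $U_k^\kappa>U_k^{\kappa'}$ on an event of positive probability, switching to $\kappa'$ on that event lowers the cost. So $\kappa$ is $0$-optimal.

Restarting the baseline at time $k$ gives the first bound in (3). The others follow from $|u_k|^2\le U_k$ and linear growth of $f$ and $\Phi$. Next,
$$U_k=\ell_k+\gamma\,\mathbb E[U_{k+1}\mid\mathcal F_k],\tag{7}$$
and $\ell_k\ge\omega_k^2\ge U_k/C_1-c$. Thus $\mathbb E[U_{k+1}\mid\mathcal F_k]\le\mu U_k+c$. Iteration gives (4). ∎

### A.3 Proof of Lemma 3.5

Choose $h$ with $q_0^2:=C_2(1-\gamma)/(1-\gamma^h)<1$, and put $q:=(1+q_0)/2$. Given $\eta$, choose $\tau>0$ and $\delta_0\in(0,\delta_1]$ with
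$$2(\delta_0C_2+2\tau)\le\eta(C_2-C_1).$$
In this proof all expectations are conditional on $\mathcal F_k$, $r:=r_k$, and $c_H$ denotes constants that also depend on $H$.

*Open-loop competitors.* For a state sequence $y$ and an input sequence $v$, put
$$\Gamma(y,v):=\sum_{j<H}\gamma^j\ell(y_j,v_j)+\gamma^H\Big(C\omega(y_H)^2+\frac b{1-\gamma}\Big).$$
Let $x'_0=x_k$ and $x'_{j+1}=g_{\vartheta'}(x'_j,v_j)+\sigma w'_j$, with fresh noise $w'$. For deterministic $v$, put $\Psi(v):=\mathbb E\,\Gamma(x',v)$.

Applying $v$ and then the baseline costs at most $\Psi(v)$. Therefore, almost surely,
$$U_k\le(1+\delta_0)\Psi(v)\qquad\text{for all }v.\tag{8}$$
This holds simultaneously for rational $v$ by Definition 3.2, and for all $v$ by continuity.

*The realized cost.* Let $u:=(u_k,\dots,u_{k+H-1})$ and $G:=\Gamma((x_k,\dots,x_{k+H}),u)$. By (4), we can choose $H\ge h$, and then $M$ large, so that
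$$\mathbb EG\le U_k+\tau r^2.\tag{9}$$

*Replay.* Feed the realized inputs $u$ to the primed system, and let $e_j:=|x'_j-x_{k+j}|$. Then $e_0=0$ and
$$e_{j+1}\le c\big(e_j+K+r_{k+j}\mathbf 1\{X_k^H>K\}+|w_{k+j}|+|w'_j|\big).$$
By (3), $r_{k+j}\le c_H(r+\sum_{i<H}|w_{k+i}|)$ for $j\le H$. Hence
$$(\mathbb Ee_j^2)^{1/2}\le c_H\big(K+1+r\sqrt{\eta'}\big).$$
Also, $|\omega(x'_j)^2-\omega_{k+j}^2|\le e_j(2\omega_{k+j}+e_j)$. Choose $\eta'$ small in terms of $H$ and $\tau$, and then $M$ large in terms of $K$. The Cauchy–Schwarz inequality gives $\mathbb E|\Gamma(x',u)-G|\le\tau r^2$.

The pair $(\vartheta',w')$ is independent of the realized trajectory. Averaging over it gives
$$\mathbb E|\Psi(u)-G|\le\tau r^2.\tag{10}$$

*Concentration.* By (8) and (10), $\mathbb E(U_k-G)_+\le\delta_0U_k+\tau r^2$. Together with (9), this yields
$$\mathbb E(G-U_k)_+\le\delta_0U_k+2\tau r^2.$$
For $M$ large, $U_k\le\frac12(C_1+C_2)r^2$. Markov's inequality then gives $\mathbb P(G>C_2r^2)\le\eta$.

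If $G\le C_2r^2$, some $j<h$ has $\omega_{k+j}\le q_0r$. For $M\ge2/(1-q_0)$, this gives $r_{k+j}\le qr$, and in particular $j\ne0$. ∎

### A.4 Proof of Lemma 4.1

Choose $i$ with $\theta\in\Theta_i$, and let $t:=1/\mathcal E_T$. The set $\theta+t(\Theta_i-\theta)$ has prior mass at least $t^d/c$. On this set, $|\Phi_k(\vartheta-\theta)|\le ctr_k$, so $\log L_T\ge-c$. This proves the first bound.

The process $\Lambda_T^{1/2}\exp\sum_{k<T}\psi_k$ is a $\mathbb P_\theta$-martingale starting at one. Ville's inequality gives
$$\sum_{k<T}\psi_k\le-\tfrac12\log\Lambda_T+\xi\qquad\forall T,\tag{11}$$
which proves the second bound. ∎

### A.5 Proof of Lemma 4.2

We first record a change-of-measure bound. Fix two parameters $\vartheta,\vartheta'$. If $|\Phi_{k+i}(\vartheta-\vartheta')|\le K$ for all $i<j$ on an event $F\in\mathcal F_{k+j}$, then
$$\mathbb P_\vartheta(F\mid\mathcal F_k)\le e^{jK^2/2}\,\mathbb P_{\vartheta'}(F\mid\mathcal F_k)^{1/2}.\tag{12}$$
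To see this, replace every mean shift larger than $K$ by zero in the Gaussian likelihood ratio. The modified ratio agrees with the original on $F$ and has second moment at most $e^{jK^2}$. Now apply Cauchy–Schwarz.

**Step 1: $Z_k:=|\Phi_k(\vartheta-\theta)|$ is tame.** Define $\Lambda_k^i$, $\pi_k^i$, and $\psi_k^i$ using $\pi^i$ in place of $\pi$. Then $\pi_k=\sum_ip_k^i\pi_k^i$, where $p_k^i:=a_i\Lambda_k^i/\Lambda_k$. Inequality (11) holds for each component.

Under $\pi_k^i$, let $\Phi_k(\vartheta-\theta)$ have mean of norm $\beta_k^i$ and covariance of trace $v_k^i$. Its second moment is $\Delta_k^i:=v_k^i+(\beta_k^i)^2$.

Put $S_k:=I+\sum_{j<k}\Phi_j^\top\Phi_j$. The measure $\pi_k^i$ is at most $c$ times the probability measure with density proportional to $e^{-|\vartheta|^2/2}L_k(\vartheta)$ on $\Theta_i$. The Brascamp–Lieb inequality therefore gives $v_k^i\le c\operatorname{tr}(\Phi_kS_k^{-1}\Phi_k^\top)$. Since
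$$1+\operatorname{tr}(\Phi_kS_k^{-1}\Phi_k^\top)\le\det S_{k+1}/\det S_k,$$
the usual determinant telescoping gives
$$\sum_{k<T}\log(1+v_k^i)\le c\log\det S_T\le c\log\mathcal E_T.\tag{13}$$

Next compare the true law of $w_k$ with the law predicted by component $i$. Their means are $\beta_k^i$ apart. If $\beta_k^i>0$, split $\mathbb R^n$ by the hyperplane midway between the means. By Chebyshev's inequality, each law gives the side away from its mean mass at most $4(1+v_k^i)/(\beta_k^i)^2$. Cauchy–Schwarz on each side gives $e^{-\psi_k^i}\le4(1+v_k^i)^{1/2}/\beta_k^i$. In all cases,
$$\Delta_k^i\le17(1+v_k^i)e^{2\psi_k^i}.\tag{14}$$

Fix $\alpha,\eta>0$ and $\Delta>17$. Let $I^i$ be the set of $k$ with $p_k^i>\eta/(2N)$ and $\Delta_k^i>\Delta$. If $T'$ is its last element below $T$, then $\Lambda_{T'}^i\ge\eta\Lambda_{T'}/(2N)$. Lemma 4.1 and (11) give
$$\sum_{k<T'}\psi_k^i\le\tfrac d2\log\mathcal E_T+\xi.$$
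Combining this with (13) and (14),
$$\#(I^i\cap[0,T))\le1+\frac{c\log\mathcal E_T+\xi}{\log(\Delta/17)},$$
with $c$ independent of $\Delta$. For large $\Delta$, the union of the $I^i$ is $\alpha$-sparse. Outside that union, $\pi_k(Z_k>K)\le\eta/2+\Delta/K^2$. Take $K^2=2\Delta/\eta$.

**Step 2: if $(Y_k)$ is tame, so is $(Y_{k+1})$.** Fix $\alpha,\eta>0$. By Step 1, choose $K_0$ such that $I_0:=\{k:\pi_k(Z_k>K_0)>\eta/4\}$ is $\alpha/2$-sparse. For $k\notin I_0$ and $F\in\mathcal F_{k+1}$, (12) gives
$$\mathbb P(F\mid\mathcal F_k)\le\eta/4+e^{K_0^2/2}\,\mathbb P_\theta(F\mid\mathcal F_k)^{1/2}.\tag{15}$$
Put $\zeta:=(\eta/4)^2e^{-K_0^2}$. Choose $K$ such that $I:=\{k:\mathbb P(Y_k>K\mid\mathcal F_k)>\eta/2\}$ is $\alpha\zeta/4$-sparse.

Let $p_k:=\mathbb P_\theta(k+1\in I\mid\mathcal F_k)$. Since $1-(1-e^{-1})p\le e^{-p/2}$, the process
$$\exp\sum_{k<T}\big(p_k/2-\mathbf 1\{k+1\in I\}\big)$$
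is a $\mathbb P_\theta$-supermartingale. Ville's inequality gives $\sum_{k<T}p_k\le2\#(I\cap[0,T))+\xi$. Hence $\{k:p_k>\zeta\}$ is $\alpha/2$-sparse. Outside this set and $I_0$, (15) yields
$$\mathbb P(Y_{k+1}>K\mid\mathcal F_k)\le\eta/2+\mathbb P(k+1\in I\mid\mathcal F_k)\le\eta.$$
Consequently, $(Z_{k+j})_k$ is tame for every fixed $j$.

**Step 3: the independent parameter.** Put $X_k^0:=0$, and suppose $(X_k^j)$ is tame. Let $Z'_k:=|\Phi_{k+j}(\vartheta'-\theta)|$. Apply (12) for each fixed pair $(\vartheta,\vartheta')$, integrate, and use Jensen's inequality. This gives
$$\mathbb P(X_k^j\le K,\ Z'_k>K'\mid\mathcal F_k)\le e^{jK^2/2}\,\mathbb P(Z_{k+j}>K'\mid\mathcal F_k)^{1/2}.$$
The variable $Z_{k+j}$ appears on the right because, after the change of measure, $\vartheta'$ generates the trajectory.

Given $\alpha$ and $\eta$, choose $K$ so that $\mathbb P(X_k^j>K\mid\mathcal F_k)\le\eta/2$ outside an $\alpha/2$-sparse set. By Step 2, choose $K'$ so that the right side above is at most $\eta/2$ outside another such set. Thus $(Z'_k)$ is tame. Since $X_k^{j+1}\le X_k^j+Z_{k+j}+Z'_k$, induction completes the proof. ∎

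### A.6 Proof of Theorem 4.3

**Choice of constants.** Take $h$ and $q$ from Lemma 3.5. By (3), there is $D\ge1$ with $r_{k+1}\le D\max\{r_k,|w_k|\}$. Put $\lambda:=q^{1/(2h)}$ and $\beta:=\varepsilon/8$. Choose $\alpha>0$ such that
$$(D/q)^\alpha\le1/\lambda,\qquad 3\alpha\log(D/q)\le\beta,$$
and put $a:=4/\alpha$. Then make the following choices in order.

1. By Step 1 of A.5, choose $K_0$ so that $I_0:=\{k:\pi_k(Z_k>K_0)>1/2\}$ is $\alpha/h$-sparse.
2. Choose $R$, and then $\eta>0$, so that
$$h\,\mathbb P_\theta(|w_0|>R)+\big(2e^{K_0R+K_0^2/2}\big)^h\eta\le e^{-ah}.$$
3. Take $H$, $\eta'$, and $\delta_0$ from Lemma 3.5 for this $\eta$.
4. By Lemma 4.2, choose $K$ so that $I_1:=\{k:\mathbb P(X_k^H>K\mid\mathcal F_k)>\eta'\}$ is $\alpha$-sparse.
5. Take $M$ from Lemma 3.5 for this $K$.

**Few times are bad.** Call $k$ *exceptional* if $k\in I_1$ or $[k,k+h)$ meets $I_0$. The exceptional times form a $2\alpha$-sparse set.

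Let $\chi_k=1$ if $k$ is not exceptional, $r_k\ge M$, and $\min_{1\le j\le h}r_{k+j}>qr_k$. Otherwise let $\chi_k=0$. Then $\chi_k$ is $\mathcal F_{k+h}$-measurable, and Lemma 3.5 gives $\mathbb P(\chi_k=1\mid\mathcal F_k)\le\eta$.

If $j\notin I_0$ and $|w_j|\le R$, then $\Lambda_{j+1}/\Lambda_j\ge\frac12e^{-K_0R-K_0^2/2}$. Changing measure over $h$ steps and using choice 2, we obtain
$$\mathbb P_\theta(\chi_k=1\mid\mathcal F_k)\le e^{-ah}.$$

Split $[s,T)$ into residue classes modulo $h$. Within each class, successive conditioning gives $\mathbb E_\theta\exp(ah\sum\chi_k)\le2^{T-s}$. By convexity of the exponential,
$$\mathbb E_\theta\exp\Big(a\sum_{s\le k<T}\chi_k\Big)\le2^{T-s}.$$
Therefore
$$\mathbb P_\theta\Big(\sum_{s\le k<T}\chi_k>\alpha(T-s)+\alpha\log(T+1)+t\Big)\le(T+1)^{-4}e^{-at}.$$
The right side is summable over all pairs $s<T$.

Call $k$ *bad* if it is exceptional or $\chi_k=1$. We have shown that, simultaneously for all $s\le T$,
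$$\#\{\text{bad }k\in[s,T)\}\le\alpha(T-s)+3\alpha\log\mathcal E_T+\xi.\tag{16}$$

**Proof of (i).** Fix $T\ge1$ and put $M_T:=M+\max_{k<T}|w_k|$. Gaussian tails give $M_T\le\xi(T+2)^\beta\le\xi\mathcal E_T^\beta$.

Suppose $r_T\ge M_T$. Let $s$ be the smallest time such that $r_k\ge M_T$ throughout $[s,T]$. Then either $s=0$ or $r_s\le DM_T$.

Move from $s$ to $T$ as follows. At a time $k\le T-h$ that is not bad, jump at most $h$ steps to a time at which $r$ has been multiplied by at most $q$. At any other time, take one step, which multiplies $r$ by at most $D$. The number $J$ of these single steps is at most $h$ plus the right side of (16). Hence
$$r_T\le r_s\,q^{(T-s)/h}(D/q)^J\le\xi\,r_s\,\lambda^{T-s}\mathcal E_T^\beta.$$
Including the case $r_T<M_T$, we obtain
$$r_T\le\xi\,\mathcal E_T^{2\beta}(\lambda^Tr_0+1)\qquad\forall T.\tag{17}$$

Substituting (17) and the noise bound into the definition of $\mathcal E_T$ gives $\mathcal E_T\le\xi(T+1)r_0^2\mathcal E_T^{4\beta}$. Since $4\beta\le1/2$,
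$$\mathcal E_T\le\xi(T+1)^2r_0^4.\tag{18}$$
Inserting (18) into (17) proves (5).

**Proof of (ii).** By (17), (18), and Lemma 4.1, $\mathbb P_\theta$-almost surely,
$$r_k=O(k^\varepsilon),\qquad\sum_{k<T}\psi_k=O(\log T).$$
By (3), the conditional second moment of $U_{k+1}$ is at most $cr_k^4$ under both $\mathbb P$ and $\mathbb P_\theta$.

The predicted and true densities $p,p'$ of $x_{k+1}$ satisfy $\int(\sqrt p-\sqrt{p'})^2\le2\psi_k$. Factoring $p-p'$ and using Cauchy–Schwarz gives
$$\big|\mathbb E[U_{k+1}\mid\mathcal F_k]-\mathbb E_\theta[U_{k+1}\mid\mathcal F_k]\big|\le cr_k^2\sqrt{\psi_k}.$$
The sum of these errors over $k<T$ is $O(T^{2\varepsilon}\sqrt{T\log T})=o(T)$. Since $4\varepsilon<1$, the martingale strong law also gives
$$\sum_{k<T}\big(U_{k+1}-\mathbb E_\theta[U_{k+1}\mid\mathcal F_k]\big)=o(T).$$

Sum (7), and use (3) and $\omega_k^2\le\ell_k$:
$$\sum_{k<T}\ell_k\le(1-\gamma)\sum_{k<T}U_k+o(T)\le(1+\delta)\Big(C(1-\gamma)\sum_{k<T}\ell_k+bT\Big)+o(T).$$
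Rearranging proves (6). ∎

### A.7 Proof of Corollary 4.3.1

The optimal gain of a plant stabilizes all nearby plants with nearly the same average cost. By compactness, $b^*<\infty$.

Fix $\epsilon\in(0,1)$. Cover $\Theta$ by $P$ compact sets, each with one matching gain that stabilizes its plants with average cost at most $b^*+\epsilon$.

Say that a block of $s$ steps from $x$ *passes* if its cost is at most $c_0|x|^2+(b^*+2\epsilon)s$ and its final state satisfies $|x^+|^2\le|x|^2/2+\sqrt s$. Under a matching gain, split the trajectory into its free and forced responses. The free response decays geometrically. The average cost of the forced response has mean at most $b^*+\epsilon$ and variance $O(1/s)$. Thus, for a large $c_0\ge1$ independent of $s$, a matching gain fails with probability at most $p_s$, where $p_s\to0$ uniformly in $x$ and $\theta$.

The baseline runs its current gain for a block, and stops early after the first step that exceeds the cost allowance. After a failure, it moves cyclically to the next gain.

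Let $Z$ be the cost of a block and $t\le s$ its length. Let $W$ be the largest noise norm in the $s$ steps from its start. The allowance holds until the last step, so
$$\max\{Z,|x^+|^2\}\le D(|x|^2+s+W^2),$$
with $D$ independent of $s$.

Let $j<P$ be the number of switches needed to reach a fixed matching gain. Put
$$a:=\max\{4c_0,4D+2\},\qquad Y:=a^{j+1}(|x|^2+s),\qquad \Xi:=Z+Y^+-Y-(b^*+3\epsilon)t.$$
For large $s$, with $c$ independent of $s$, there are three cases.

- After a pass, $\Xi\le-c_0|x|^2+a^P\sqrt s-\epsilon s\le-\frac\epsilon2(|x|^2+s)$.
- After a failure with $j\ge1$, $\Xi\le-(|x|^2+s)+cW^2$.
- After a failure with $j=0$, $\Xi\le c(|x|^2+s+W^2)$.

The last case has conditional probability at most $p_s$, and $\mathbb EW^2=O(\log s)$. So $\Xi$ has nonpositive conditional mean for a large fixed $s$. Summing over the blocks that start before $T$ gives
$$\mathbb E_\theta\sum_{k<T}\ell_k\le a^P|x_0|^2+c_\epsilon+(b^*+3\epsilon)T.$$

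Multiply by $(1-\gamma)\gamma^{T-1}$ and sum over $T\ge1$. This gives (2) with $C=a^P$ and $b=b^*+3\epsilon+(1-\gamma)c_\epsilon$. Theorem 4.3 applies once $C(1-\gamma)<1$. For $\delta=0$, the bound (6) does not depend on the prior and tends to $b^*+3\epsilon$ as $\gamma\to1$. Since $\epsilon$ is arbitrary, the claim follows. ∎

### A.8 Proof for Example 1

*The policy waits when it is nearly certain.* Suppose that $\pi_k$ gives mass at least $1-\zeta$ to one plant on which the input has no effect at $x_k$. Then $\mathbb P(X_k^H>0\mid\mathcal F_k)\le2\zeta$.

Use A.3 with $\tau=1/8$ and $K=0$. For small $\zeta$ and large $|x_k|$, (9) and (10) give $\mathbb E\Psi(u)\le U_k+r_k^2/4$.

Let $\hat u$ be $u$ with its first entry replaced by zero. On the likely plant, this saves $u_k^2$ and changes no state. The other plants contribute at most $c_H\zeta r_k^2$. Optimality gives
$$U_k\le\mathbb E\Psi(\hat u)\le U_k+r_k^2/4-(1-\zeta)u_k^2+c_H\zeta r_k^2.$$
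Hence $|u_k|\le|x_k|$ once $\zeta$ is small and $|x_k|$ is large, with thresholds independent of the prior. Such an input has no effect on any plant.

*The posterior is always nearly certain.* Let $\theta=(2,0)$. The event that $|w_i|\le(i+1)\sqrt{x_0}$ for all $i$ has probability tending to one. Work on this event, and suppose that $|u_i|\le|x_i|$ for all $i<k$. Then, uniformly in $i\le k$ and in $k$,
$$x_i=(-2)^ix_0(1+o(1)),\qquad s_k:=\sum_{i<k}x_i^2=\frac{4^k-1}3x_0^2(1+o(1))$$
as $x_0\to\infty$.

The unnormalized log posterior mass of $\theta_j$ differs from $-F(j)$ by at most $\sum_{i<k}|x_iw_i|\le ck2^kx_0^{3/2}$, where
$$F(j):=\frac{3^jx_0^2}{24}+\frac12\Big(\frac34\Big)^js_k.$$
We have
$$F(j+1)-F(j)=\frac18\Big(\frac34\Big)^j\Big(\frac23\,4^jx_0^2-s_k\Big).$$
For large $x_0$, this is at least $3^kx_0^2/32$ when $j\ge k$, and at most $-3^{k-1}x_0^2/32$ when $j<k$. Thus $F(j)-F(k)\ge|j-k|\,3^kx_0^2/96$. It follows that $\pi_k(\{\theta_k\})\to1$ as $x_0\to\infty$, uniformly in $k$.

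The sign of $x_k$ is $(-1)^k$, so the input has no effect on the plant $\theta_k$ at $x_k$. The first part gives $|u_k|\le|x_k|$. By induction this holds for all $k$, and therefore $|x_k|\ge2^{k-1}x_0$. ∎
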